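# A Sharp $K^{-3/2}$ Barrier for Mode-Uniform Parametrizations of Physics-Informed Fourier Neural Operators on Non-Periodic Darcy Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Fourier Neural Operator (FNO) with mode cutoff $K$, Li, Yoo and Yang (2025) scale the spectral weights and their Adam learning rate by $1/\sqrt{d\log K}$. They propose the same rule for physics-informed training. We determine how far this extension can go for continuum $\tanh$ FNOs of any fixed width and depth, on Darcy flow in dimension $d\le3$ with smooth, non-periodic inputs.

Under their rule, no fixed number of steps achieves a PDE residual asymptotically below that of the zero function as $K\to\infty$. No other function of $K$ gives a maximal update parametrization: the loss stays bounded over a sweep of initialization scale and learning rate if and only if both spectral scales are $O(K^{-3/2})$, and then the kernel updates vanish. From zero spectral weights, the best small spectral learning rate for one step is $\Theta(K^{-2})$. Transfer at fixed horizons is restored by scaling each mode according to its own frequency.

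## 1 Introduction

An FNO (Li et al., 2021) has $\Theta(K^d)$ spectral weights, so it is attractive to tune it at a small cutoff and reuse the result at a large one. Li, Yoo and Yang (2025), henceforth LYY, approach this through the Maximal Update Parametrization ($\mu$P). They normalize the $L^2$ operator norm of each kernel. At initialization this norm is a maximum over about $K^d$ Gaussians, which gives the factor $1/\sqrt{d\log K}$.

Their Section 4.3 carries the rule over to the Physics-Informed Neural Operator (PINO), on the grounds that PINO changes only the objective, and tests it on Darcy flow. That objective differentiates the output twice, and Darcy inputs need not be periodic. This raises a question:

> *Can any rescaling by a function of $K$ keep a physics-informed loss stable while the kernels still learn?*

The answer is no. A smooth non-periodic input has a jump when it is wrapped onto the torus, so its Fourier coefficients decay only like $1/|k|$ along some line of modes. Spectral weights of size $b$ turn this tail into second derivatives of size $bK^{3/2}$. The work lies in proving that the other layers of a trained nonlinear network cannot cancel them.

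**Theorem 1.1 (Informal version of Theorems 3.4–3.6).** *Consider a continuum $\tanh$ FNO of fixed width and depth on Darcy flow, with $d\le3$, smooth non-periodic inputs and generic initial pointwise weights.*

1. *Under the LYY scaling, after any fixed number of Adam steps, each output is nearly constant or has squared residual $\Omega(K^3/\log K)$.*
2. *The loss is stable over a hyperparameter sweep exactly when the spectral initialization scale and learning rate are $O(K^{-3/2})$. In that case the kernel updates vanish.*

We make three contributions.

- We prove a lower bound over an entire neighborhood of the random initialization. It applies to the final iterate, at a fixed horizon, of every optimizer with bounded entrywise steps.
- We analyze Adam's first step in the deep nonlinear network and obtain the exact stability threshold.
- We prove that a frequency-dependent scaling transfers. The obstruction therefore comes from treating all modes alike.

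## 2 Preliminaries

### 2.1 Darcy flow and the physics-informed loss

Let $\Omega=(0,1)^d$ with $d\le3$, and let $\|\cdot\|$ denote the $L^2$ norm. The training coefficients $a_1,\dots,a_M\in C^\infty(\overline\Omega)$ are strictly positive. Put $\mathcal L_iu=-\nabla\cdot(a_i\nabla u)$, and let $y_i\in H_0^1(\Omega)$ solve $\mathcal L_iy_i=1$. For predictions $u_i$ and fixed $\lambda,\lambda'\ge0$, the loss is

$$F=\frac12\sum_{i=1}^M\Big(\|\mathcal L_iu_i-1\|^2+\lambda\|u_i-y_i\|^2+\lambda'\|u_i\|^2_{L^2(\partial\Omega)}\Big).$$

All derivatives are exact derivatives in $\Omega$.

### 2.2 Fourier Neural Operators

The input $v_i\in C^\infty(\overline\Omega;\mathbb R^p)$ has $a_i$ as its first channel. With $\phi=\tanh$, width $m$ and depth $L$, the network is

$$h_0=Pv,\qquad w_\ell=(W_\ell+\mathcal K_\ell)h_{\ell-1},\qquad h_\ell=\phi(w_\ell),\qquad u=Qh_L,$$

$$\mathcal K_\ell h=\sum_{|k|_\infty\le K}R_\ell(k)\hat h(k)e_k,\qquad e_k(x)=e^{2\pi\mathrm ik\cdot x}.$$

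The *spectral weights* $R_\ell(k)\in\mathbb C^{m\times m}$ satisfy $R_\ell(-k)=\overline{R_\ell(k)}$. Their free real and imaginary parts are the trainable coordinates. The *pointwise weights* are $\vartheta=(P,W_1,\dots,W_L,Q)$, and $\theta=(\vartheta,R)$.

### 2.3 Adam

Adam (Kingma and Ba, 2015) moves each coordinate by its learning rate times $-\hat m_t/(\sqrt{\hat v_t}+\varepsilon)$. Here $\hat m_t$ and $\hat v_t$ are the bias-corrected moving averages of its gradient and squared gradient, and $0/0=0$. We fix $\varepsilon\ge0$ and $\beta_1^2<\beta_2<1$. For any gradient sequence, Cauchy–Schwarz gives

$$\frac{|\hat m_t|}{\sqrt{\hat v_t}+\varepsilon}\le\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}.\tag{1}$$

Gradients are full-batch unless stated otherwise.

## 3 Theory

**Notations.** Limits are taken as $K\to\infty$ with $d,m,L$ and the data fixed. Implied constants never depend on $K$, and $\langle k\rangle=(1+|k|^2)^{1/2}$. A bar on a feature, as in $\bar u$, refers to the *pointwise network*, which has the same $\vartheta$ and $R=0$. For a direction $j$, write $x=(x_j,x')$ and $k=(k_j,k')$. The jump of $h$ in that direction is

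$$J_jh=h|_{x_j=0}-h|_{x_j=1},$$

a function of $x'$ (a constant if $d=1$). Let $G_\ell(k)$, $k\in\mathbb Z^d$, have the symmetry of $R_\ell$ and independent standard Gaussian free coordinates.

### 3.1 Problem setup

The transfer algorithm of LYY rescales a tuned initialization variance and a tuned learning rate. We accordingly use two master hyperparameters $(\sigma,\eta)\in[0,1]^2$.

**Definition 3.1 (Mode-uniform parametrization).** Given positive functions $b(K)$ and $c(K)$, initialize $R_\ell=\sigma b(K)G_\ell$ and train it with learning rate $\eta c(K)$. The pointwise weights start at a $K$-independent value $\vartheta_0$ and have learning rate $\eta$.

This is the $abc$ class of LYY with their normalization of the overall multiplier to one. The normalization loses no generality when $\varepsilon=0$.

**Definition 3.2 (Requirements for $\mu$P).** A parametrization is *loss-stable* if $\sup_{\sigma,\eta}F(\theta_T)=O_P(1)$ for every fixed $T\ge0$. It has *kernel learning* if, for some $\sigma,\eta,T,\ell$ and some sample,
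$$\|(\mathcal K_{\ell,T}-\mathcal K_{\ell,0})h_{\ell-1,T}\|$$
does not tend to zero in probability.

Loss stability is necessary for the swept loss surface to converge uniformly to a bounded limit. Kernel learning is weaker than the maximal update condition in Lemma A.3 of LYY.

### 3.2 Lower bounds for physics-informed training

**Assumption 3.3 (Non-periodic inputs).** For each $i$, every nontrivial linear combination of the channels of $v_i$ has a nonzero jump in some direction.

We assume this throughout. It holds for $v=a=1+x_1$. In $d=2$ it also holds for $v=(a,x_1,x_2)$ with $a=1+x_1x_2$.

The first result concerns all parameters within reach of a random initialization:

$$\mathcal B_K=\Big\{\theta:\ |\vartheta|\le A,\quad\max_{\ell,\,|k|_\infty\le K}|R_\ell(k)-bG_\ell(k)|\le Ab\Big\}.$$

**Theorem 3.4 (The initialization cannot be undone).** *Fix any $A>0$. Suppose $bK^{3/2}\to\infty$ and $b=O(1/\sqrt{\log K})$.*

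*(a) For each $\delta>0$ and $s\in(\frac12,2]$ there is $\kappa>0$ such that the following holds with probability tending to one. For all $\theta\in\mathcal B_K$, every output $u_i$ at $L^2$ distance at least $\delta$ from the constants satisfies*
$$\|\mathcal L_iu_i-1\|\ge\kappa bK^{3/2},\qquad\|u_i\|_{H^s(\Omega)}\ge\kappa bK^{s-1/2}.$$

*(b) For every $i$, $\ \inf_{\mathcal B_K}\|\mathcal L_iu_i-1\|\ge1-o_P(1)$.*

*(c) For $0\le s<\frac12$, $\ \sup_{\mathcal B_K}\|u_i\|_{H^s(\Omega)}=O_P(1)$.*

Take the LYY scaling, fix $\sigma>0$ and $T$, and use $\sigma b$ in place of $b$. By (1), a single value of $A$ covers $T$ steps for all $\eta\in[0,1]$, all minibatch choices and any gradient clipping. The zero function has residual $1$. So even tuning these choices on the target model cannot asymptotically beat its residual.

One could avoid this by starting the spectral weights at zero. Adam then creates the same singularity in one step. Let $F_K(\tau,\tau')$ be the loss after one step from $(\vartheta_0,0)$, with learning rate $\tau$ on $R$ and $\tau'$ on $\vartheta$.

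**Theorem 3.5 (The first step).** *For almost every $\vartheta_0$ there are $\tau_*\in(0,1]$ and $\kappa,C>0$ with the following properties. Put $\tau_{\max}=\tau_*$ if $\varepsilon>0$, and $\tau_{\max}=\tau_*K^{-1/2}$ if $\varepsilon=0$. For all large $K$:*

*(a) $F_K(\tau,\tau')\ge\kappa\tau^2K^3-C$ whenever $0\le\tau\le\tau_{\max}$ and $0\le\tau'\le\tau_*$.*

*(b) Every minimizer of $F_K(\cdot,0)$ on $[0,\tau_{\max}]$ is $\Theta(K^{-2})$, and it lowers the loss by $\Theta(K^{-1})$.*

Together with a matching upper bound, these results classify all mode-uniform parametrizations.

**Theorem 3.6 (Main result).** *For almost every $\vartheta_0$, a mode-uniform parametrization is loss-stable if and only if*
$$b(K)+c(K)=O(K^{-3/2}).$$
*No loss-stable mode-uniform parametrization has kernel learning. Moreover, under loss stability, $\sup_{\sigma,\eta}\|u_i-\bar u_i\|\to0$ in probability after any $T=o(K^{3/(2L+4)})$ steps.*

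The proofs are in Appendix A. For Theorem 3.4, we test the output on modes where a first-layer Gaussian weight is too large for training to erase. For Theorem 3.5, we show that the gradient does not decay along a line of modes. The step then creates a boundary flux of order $\tau K$, which forces a residual of order at least $\tau K^{3/2}$.

### 3.3 Discussions on the result

**Regarding the reach of the logarithmic rule.** By Theorem 3.4, the LYY scaling keeps outputs bounded in $H^s$ for $s<\frac12$. Outputs that stay away from the constants diverge in $H^s$ for $s>\frac12$. The rule thus controls half a derivative, up to the endpoint, and already fails for an $H^1$ loss. An analysis of $L^2$ feature sizes cannot detect this.

**Regarding expressivity.** Theorem 3.4(b) is caused by the initialization noise. If $v=a=1+x_1$, then $\mathcal L(-a)=1$. Pointwise networks approximate $-a$ in $C^2$ through the linear regime of $\tanh$, so with $R=0$ the residual can be arbitrarily small.

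**Regarding the cost of stability.** If $v_1=v_2$ on an open set $O$, then $\bar u_1=\bar u_2$ there. Throughout the polynomial horizon of Theorem 3.6, a loss-stable parametrization therefore has
$$\|u_1-y_1\|+\|u_2-y_2\|\ge\|y_1-y_2\|_{L^2(O)}-o_P(1).$$
This floor can be positive. In $d=1$ we have $y'=(x_a-x)/a$, where $x_a=\int(x/a)\big/\int(1/a)$. Increasing $a$ on a short interval to the right of $x_a$ changes $x_a$, and hence changes $y'$ everywhere outside that interval.

### 3.4 A parametrization that transfers

Following the preconditioning idea of De Ryck et al. (2024), fix $\alpha>3/2$ and proceed as follows.

1. Write $R_\ell(k)=\langle k\rangle^{-\alpha}r_\ell(k)$. Initialize $r_\ell=\sigma G_\ell$ and train $(\vartheta,r)$ with learning rate $\eta$.
2. Tune $(\sigma,\eta)$ at a proxy cutoff.
3. Use the same values at the target cutoff.

**Theorem 3.7 (Transfer).** *Let $\varepsilon>0$, fix $T$ and $0<\gamma<\alpha-\frac32$, and use the same $G$ at every cutoff. Almost surely, the loss after $T$ steps converges uniformly on $[0,1]^2$ at rate $O(K^{-\gamma})$. Hyperparameters optimal at cutoff $K$ therefore have excess loss $O(K^{-\gamma})$ at every larger cutoff.*

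*For almost every $\vartheta_0$, with $\sigma=0$ and small fixed $\eta>0$, the first step gives $\|\mathcal K_{\ell,1}h_{\ell-1,1}\|=\Theta(1)$ on some sample, in every layer.*

## 4 Related Works

### 4.1 Physics-informed neural operators

PINO is due to Li et al. (2024). Ganeshram et al. (FC-PINO) document Gibbs errors in its spectral differentiation on non-periodic problems, and address them by Fourier continuation. The role of jumps in Fourier expansions is classical (Gottlieb and Shu, 1997). Our lower bounds hold with exact differentiation and concern the parameters that training can reach.

### 4.2 Theoretical analysis of training

The closest lower bound we know is that of De Ryck et al. (2024). For a linear Fourier-feature model of the one-dimensional Poisson equation, they show that the condition number governing gradient descent is at least $K^4$. They also show that rescaling by frequency removes this growth. We treat deep nonlinear operators under Adam, and we bound the loss itself. Molina et al. (2026) study operator-informed initialization of Fourier-feature networks. Koshizuka et al. (2024) analyze FNO initialization by mean-field methods.

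### 4.3 $\mu$P and hyperparameter transfer

The framework comes from Yang and Hu (2021) and Yang et al. (2022), and LYY introduced scaling in $K$. Hayou (2025) proves convergence of optimal learning rates across width in linear networks. Theorem 3.5(b) examines the same quantity across cutoffs. Ghosh et al. (2025) study how fast transfer occurs. Sakai and Imaizumi (2026) and Wen et al. (2026) give settings where fast transfer across width fails. In our setting, stability and kernel learning are incompatible throughout a class of parametrizations.

## 5 Conclusions and Limitations

**Conclusions.** For smooth non-periodic Darcy data, loss stability requires the factor $K^{-3/2}$ in place of $1/\sqrt{d\log K}$, and that factor freezes the kernels. Scaling by frequency avoids the conflict.

**Limitations.** We treat $\tanh$ networks in the continuum, without padding or continuation. The constants can be poor, particularly their dependence on $A$ and $\varepsilon$. Theorem 3.4 covers fixed horizons, and Theorem 3.5 does not exclude recovery from the initial spike. Our results are therefore compatible with the long training runs of LYY at moderate $K$. We report no experiments.

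## A Omitted theoretical results

### A.1 Technical lemmas

We drop the sample index when possible. Integration by parts gives

$$2\pi\mathrm ik_j\hat h(k)=\widehat{J_jh}(k')+\widehat{\partial_jh}(k).\tag{2}$$

Put $\varpi(k)=\prod_j\langle k_j\rangle^{-1}$. For $h\in C^\infty(\overline\Omega)$, iterating (2) yields

$$|\hat h(k)|\lesssim\varpi(k),\qquad\hat h(k)=\frac{\widehat{J_jh}(k')}{2\pi\mathrm ik_j}+O(k_j^{-2})\quad(k_j\ne0),\tag{3}$$

uniformly in $k'$. For a symbol truncated to $|k|_\infty\le K$, define

$$|R|_\infty=\max_k|R(k)|,\qquad|R|_*=\max_{j,k'}\Big(\sum_{k_j}|R(k)|^2\Big)^{1/2}.$$

Then $|R|_\infty\le|R|_*\le\sqrt{3K}\,|R|_\infty$.

**Lemma A.1.** *We have $\partial_j\mathcal Kh=Z+\mathcal K\partial_jh$, where*
$$Z=\sum_kR(k)\widehat{J_jh}(k')e_k,\qquad\|Z\|\le|R|_*\|J_jh\|.$$
*Consequently $\|\partial_j\mathcal Kh\|\le2|R|_*\|\partial_jh\|$ and $\|\mathcal K\|_{H^2\to H^2}\lesssim K|R|_*$. With probability tending to one, the truncated Gaussians satisfy $|G_\ell|_\infty\lesssim\sqrt{\log K}$ and $|G_\ell|_*\lesssim\sqrt K$.*

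*Proof.* Use (2), Parseval and $\|J_jh\|\le\|\partial_jh\|$. A second derivative of the trigonometric polynomial $\mathcal Kh$ costs a factor of at most $2\pi K$. The last claim follows from Gaussian and chi-square tails and a union bound. ∎

Let $D_\ell=\operatorname{diag}\phi'(w_\ell)$. Define row-vector functions by $B_L=QD_L$ and $B_\ell=B_{\ell+1}W_{\ell+1}D_\ell$.

**Lemma A.2.** *We have*
$$\partial_ju=B_1W_1\partial_jh_0+\sum_\ell B_\ell\,\partial_j\mathcal K_\ell h_{\ell-1},\tag{4}$$
$$\|h_\ell-\bar h_\ell\|\le\|w_\ell-\bar w_\ell\|\le(|W_\ell|+|R_\ell|_\infty)\|h_{\ell-1}-\bar h_{\ell-1}\|+\|\mathcal K_\ell\bar h_{\ell-1}\|.\tag{5}$$
*For bounded $\vartheta$, also $|B_\ell-\bar B_\ell|\lesssim\min\{1,\sum_{\ell'}|w_{\ell'}-\bar w_{\ell'}|\}$ pointwise.*

*Proof.* Equation (4) is the chain rule. The other claims follow because $\phi$ is $1$-Lipschitz and $\phi'$ is bounded and Lipschitz. ∎

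**Lemma A.3.** *Regard $F$ as a function of $\vartheta$ and of arbitrary bounded operators $\mathcal K_\ell$ on $H^2(\Omega;\mathbb R^m)$. Then $F$ is $C^2$. It and its first two derivatives are bounded on bounded sets.*

*Proof.* For $d\le3$, $H^2(\Omega)$ is a Banach algebra embedded in $W^{1,4}$. The chain rule gives $\|\phi^{(n)}(w)\|_{H^2}\le C_n(1+\|w\|_{H^2})^2$. By Taylor's formula, $w\mapsto\phi(w)$ is smooth on $H^2$, with derivatives bounded on bounded sets. All other operations defining $F$ are bounded affine or bilinear maps. ∎

### A.2 Proof of Theorem 3.4

Fix a sample and work on the event of Lemma A.1. All estimates, including those written $O_P$ and $o_P$, are uniform over $\mathcal B_K$.

**A priori bounds.** On $\mathcal B_K$,
$$|R_\ell|_\infty\lesssim b\sqrt{\log K}\lesssim1,\qquad|R_\ell|_*\lesssim b\sqrt K.$$
The features $h_\ell$ are uniformly bounded, and so are their jumps. Lemma A.1 therefore gives
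$$\|\partial_j\mathcal K_\ell h_{\ell-1}\|\lesssim b\sqrt K+b\sqrt{\log K}\,\|\partial_jh_{\ell-1}\|.$$
By induction on $\ell$,

$$\|\partial_jh_\ell\|\lesssim1+b\sqrt K,\qquad\|\partial_j\mathcal K_\ell h_{\ell-1}\|\lesssim b\sqrt K.\tag{6}$$

By (3),
$$\|\mathcal K_\ell\bar h_{\ell-1}\|^2\lesssim b^2\sum_k(1+|G_\ell(k)|^2)\varpi(k)^2=O_P(b^2).$$
Lemma A.2 now gives

$$\|u-\bar u\|+\|B_\ell-\bar B_\ell\|=O_P(b),\qquad\|B_\ell-\bar B_\ell\|_{L^4}=o_P(1).\tag{7}$$

Let $Z_\ell$ be the function in Lemma A.1 for $R_\ell$ and $h_{\ell-1}$. Combining (4), (6), (7) and Hölder's inequality,

$$\partial_ju=\partial_j\bar u+\sum_\ell\bar B_\ell(Z_\ell+\mathcal K_\ell\partial_jh_{\ell-1})+E,\qquad\|E\|_{L^{4/3}}=o_P(b\sqrt K).\tag{8}$$

**Nondegeneracy.** Let $\mathcal C$ be the compact set of $|\vartheta|\le A$ for which $\bar u$ is at distance at least $\delta/2$ from the constants. By (7), it suffices to treat $\vartheta\in\mathcal C$.

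For such $\vartheta$, the gradient $\nabla\bar u=\bar B_1W_1P\nabla v$ is not identically zero. Thus $P\ne0$ and $\bar B_1\not\equiv0$. By Assumption 3.3, there are a direction $j$, a mode $q\in\mathbb Z^{d-1}$, channels $\nu,\nu'$ and a function $\zeta\in C_c^\infty(\Omega)$ such that

$$X(\vartheta):=\Big(\int\zeta\,(\bar B_1)_\nu\Big)\,\widehat{J_jh_0}(q)_{\nu'}\ne0.$$

By continuity and compactness, there are $\kappa_0>0$ and finitely many deterministic tuples $(j,q,\nu,\nu',\zeta)$ such that each $\vartheta\in\mathcal C$ has $|X|\ge\kappa_0$ for one of them. Fix one tuple and consider those $\vartheta$. A union bound handles the finite family.

**The test function.** Let $n$ range over the $N\asymp K$ integers in $(K/2,K]$, and put $k^n=(n,q)$. For a constant $\Lambda$ chosen below, define

$$\xi_n=\operatorname{Re}G_1(k^n)_{\nu\nu'},\qquad\chi_n=\operatorname{sign}(\xi_n)\mathbf 1_{|\xi_n|>\Lambda},\qquad\psi=\sum_n\chi_ne_{-k^n}.$$

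Write $p_\Lambda=\mathbb P(|\xi_n|>\Lambda)$ and $\mu_\Lambda=\mathbb E\chi_n\xi_n\ge\Lambda p_\Lambda$. The $\chi_n$ are independent, centered and bounded, so $\mathbb E\|\psi\|_{L^4}^4\lesssim K^2$.

Apply the functional $I(f)=\int\zeta f\psi$ to (8). Hölder gives $I(E)=o_P(bK)$. Since $\zeta\partial_j\bar u$ is smooth and compactly supported, $I(\partial_j\bar u)=O(K^{-1})=o(bK)$.

For a trigonometric polynomial $z$,

$$I(\bar B_\ell z)=\sum_{\omega\in\mathbb Z^d}\widehat{\zeta\bar B_\ell}(\omega)\sum_n\chi_n\hat z(k^n-\omega),\qquad|\widehat{\zeta\bar B_\ell}(\omega)|\lesssim\langle\omega\rangle^{-d-1}.$$

Cauchy–Schwarz in $n$ and (6) give
$$|I(\bar B_\ell\mathcal K_\ell\partial_jh_{\ell-1})|\lesssim|R_\ell|_*\|\partial_jh_{\ell-1}\|=o(bK).$$
The remaining terms are

$$I(\bar B_\ell Z_\ell)=\sum_\omega\widehat{\zeta\bar B_\ell}(\omega)\Big[\sum_n\chi_nR_\ell(k^n-\omega)\Big]\widehat{J_jh_{\ell-1}}(q-\omega').\tag{9}$$

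The last factor may depend on all the weights, but it is bounded and does not depend on $n$.

Write $R_\ell=bG_\ell+\Delta_\ell$, with both terms set to zero beyond the cutoff. The $\Delta_\ell$ contribute in total at most
$$C_0b\sum_n|\chi_n|=C_0bN(p_\Lambda+o_P(1)),$$
where $C_0$ does not depend on $\Lambda$.

For the Gaussian part, let $\mathsf E_{\nu\nu'}$ be the matrix unit. Uniformly in $\omega$,

$$\mathbb E\Big|\sum_n\chi_nG_\ell(k^n-\omega)-\mathbf 1_{\ell=1,\,\omega=0}\,N\mu_\Lambda\mathsf E_{\nu\nu'}\Big|\lesssim\sqrt K.\tag{10}$$

Indeed, each summand involves at most two of the independent Gaussian matrices, and each matrix occurs in boundedly many summands. The variance is therefore $O(K)$. If $(\ell,\omega)=(1,0)$, every summand has mean $\mu_\Lambda\mathsf E_{\nu\nu'}$. Otherwise all summands are centered, except possibly the single one with $k^n-\omega=-k^n$.

Sum (10) against the deterministic weights $\langle\omega\rangle^{-d-1}$ and apply Markov's inequality. The Gaussian parts of (9) then total $bN\mu_\Lambda X+O_P(b\sqrt K)$, uniformly over $\mathcal B_K$. Hence

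$$|I(\partial_ju)|\ge bN\big(p_\Lambda(\Lambda\kappa_0-C_0)-o_P(1)\big).$$

Choose $\Lambda=(C_0+2)/\kappa_0$. With probability tending to one, $|I(\partial_ju)|\gtrsim bK$.

**Part (a).** Let $\Omega'\Subset\Omega$ be an open cube containing the support of $\zeta$. By Cauchy–Schwarz,

$$|I(\partial_ju)|=\Big|\sum_n\chi_n\big[2\pi\mathrm in\,\widehat{\zeta u}(k^n)-\widehat{u\partial_j\zeta}(k^n)\big]\Big|\lesssim K^{3/2-s}\|u\|_{H^s(\Omega')}.$$

This proves the Sobolev bound. For $s=2$, use the interior elliptic estimate $\|u\|_{H^2(\Omega')}\lesssim\|\mathcal Lu\|+\|u\|$ (Evans, 2010, §6.3.1). Since $u$ is bounded and $bK^{3/2}\to\infty$, the residual bound follows.

**Part (b).** Given $\delta'\in(0,1)$, choose $\zeta_0\in C_c^\infty(\Omega)$ with $0\le\zeta_0\le1$ and $\int\zeta_0\ge1-\delta'$. Set $\delta=\delta'/\|\mathcal L\zeta_0\|$. If $\|u-c_0\|<\delta$ for a constant $c_0$, then

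$$\|1-\mathcal Lu\|\ge\int\zeta_0-\langle u-c_0,\mathcal L\zeta_0\rangle\ge1-2\delta'.$$

Otherwise part (a) applies.

**Part (c).** For $0\le s<\frac12$, the norms of $H^s(\Omega)$ and $H^s(\mathbb T^d)$ are equivalent. So $\|\mathcal K_\ell\|_{H^s\to H^s}\lesssim|R_\ell|_\infty\lesssim1$. Composition with $\phi$ increases neither the $L^2$ norm nor the Gagliardo seminorm. Induction on $\ell$ finishes the proof. ∎

### A.3 Proof of Theorem 3.5

In this proof, bars refer to the pointwise network at $\vartheta_0$, and tildes to the pointwise network at $\vartheta_1$. Unmarked features belong to the full network after the step. We have $|\vartheta_1-\vartheta_0|\lesssim\tau_*$ and $|R_\ell|_\infty\lesssim\tau$. Implied constants are independent of $\tau$, $\tau'$ and $\tau_*\le1$.

Put $\rho_i=\mathcal L_i\bar u_i-1$. The differential of the loss with respect to the outputs is $\Phi(z)=\sum_i\Phi_i(z_i)$, where

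$$\Phi_i(z)=\int\rho_i\mathcal L_iz+\lambda\int(\bar u_i-y_i)z+\lambda'\int_{\partial\Omega}\bar u_iz.$$

We will compare $z=u-\tilde u$ with the linearization of the output in $R$ at $(\vartheta_0,0)$, which is
$$z^\circ=\sum_\ell\bar B_\ell\mathcal K_\ell\bar h_{\ell-1}.$$

**The gradient does not decay.** Extend $\Phi_i$ complex-linearly and componentwise. Then
$$\Phi(z^\circ)=\sum_{\ell,k,\nu,\nu'}V_\ell(k)_{\nu\nu'}R_\ell(k)_{\nu\nu'},\qquad V_\ell(k)=\sum_i\Phi_i(\bar B_{\ell,i}e_k)^{\mathsf T}\,\widehat{\bar h_{\ell-1,i}}(k)^{\mathsf T}.$$
For $k\ne0$, the derivatives with respect to $\operatorname{Re}R_\ell(k)$ and $\operatorname{Im}R_\ell(k)$ are the real and imaginary parts of $2\overline{V_\ell(k)}$.

Expand $\mathcal L(\bar B_\ell e_k)$ and use (3) together with $|k|\varpi(k)\lesssim1$. This gives
$$\Phi_i(\bar B_{\ell,i}e_k)=4\pi^2|k|^2\,\widehat{a_i\rho_i\bar B_{\ell,i}}(-k)+O(1).$$
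Fix a direction $j$. Since $|k'|^2\varpi(k)^2\lesssim\langle k_j\rangle^{-2}$, a second use of (3) shows that, for $k_j\ne0$ and uniformly in $k'$,

$$V_\ell(k)=\Gamma_{\ell,j}(k')+O(|k_j|^{-1}),\tag{11}$$

where
$$\Gamma_{\ell,j}(k')=\sum_i\widehat{J_j(a_i\rho_i\bar B_{\ell,i})}(-k')^{\mathsf T}\,\widehat{J_j\bar h_{\ell-1,i}}(k')^{\mathsf T}.$$

Choose $j,q$ with $\widehat{J_ja_1}(q)\ne0$. The matrix $\Gamma_{\ell,j}(q)$ is real-analytic in $\vartheta_0$. Take $W_\ell=I$, $Q=(1,0,\dots,0)$ and $P=t\mathsf E_{11}$. As $t\to0$,
$$t^{-1}\Gamma_{\ell,j}(q)_{11}\to-\sum_i|\widehat{J_ja_i}(q)|^2\ne0.$$
So, for almost every $\vartheta_0$, we have $\Gamma_{\ell,j}(q)\ne0$ in every layer.

Adam's first step sends a spectral coordinate with gradient $g$ to $-\tau\Psi(g)$, where $\Psi(g)=g/(|g|+\varepsilon)$. By (11), at least a constant times $K$ coordinates have $|g|\gtrsim1$. Therefore

$$-\Phi(z^\circ)=\tau\sum_g\frac{g^2}{|g|+\varepsilon}\ge c_1\tau K\tag{12}$$

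for a constant $c_1>0$.

**A norm for boundary layers.** Fix any direction $j$. View $f$ as a function of $x_j$ with values in $L^2(dx')$, and put $[f]=\sup_{x_j}\|f(x_j,\cdot)\|$. Define

$$\|f\|_{Y_j}=\inf_{f=f_1+f_2}\Big(\|f_1\|+\|\partial_jf_1\|+\sqrt K\|f_2\|+[f_2]\Big).$$

The one-dimensional Sobolev inequality gives $[f]\lesssim\|f\|_{Y_j}$. We claim that, for $w$ bounded in $C^1$,

$$\|\mathcal K_\ell f\|+\|\partial_j\mathcal K_\ell f\|+K^{-1/2}[\partial_j\mathcal K_\ell f]\lesssim\tau\sqrt K\,\|f\|_{Y_j},\tag{13}$$

$$\|\phi(w+f)-\phi(w)\|_{Y_j}\lesssim\|f\|_{Y_j},\tag{14}$$

$$\|\mathcal K_\ell f\|_{Y_j}\lesssim\tau_*\|f\|_{Y_j}.\tag{15}$$

For (13), apply Lemma A.1 to $f_1$, and use $\|\partial_j\mathcal K_\ell f_2\|\lesssim\tau K\|f_2\|$. Any trigonometric polynomial $g$ of degree $K$ in $x_j$ satisfies $[g]\le\sqrt{2K+1}\|g\|$, which handles the third term.

For (14), split the difference at $\phi(w+f_1)$. The piece $\phi(w+f)-\phi(w+f_1)$ is bounded pointwise by $|f_2|$. The other piece is bounded by $|f_1|$, and its derivative is

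$$\phi'(w+f_1)\partial_jf_1+\big(\phi'(w+f_1)-\phi'(w)\big)\partial_jw=O(|\partial_jf_1|+|f_1|).\tag{16}$$

If $\varepsilon=0$, (15) follows from (13), because $\tau\sqrt K\le\tau_*$.

If $\varepsilon>0$, then $\Psi$ is bounded and Lipschitz. By (11),
$$R_\ell(k)=\tau\big(S(k')+O(\langle k_j\rangle^{-1})\big),\qquad S=-\Psi(2\overline{\Gamma_{\ell,j}}),$$
where $\Psi$ acts on each real coordinate. Thus $\mathcal K_\ell=\tau(\mathcal S\mathcal T_K+\mathcal E)$. Here $\mathcal S$ is a uniformly bounded real operator acting only in $x'$, $\mathcal T_K$ truncates the Fourier series in $x_j$, and $\|\mathcal Ef\|+\|\partial_j\mathcal Ef\|\lesssim\|f\|$.

By (2),
$$\sqrt K\|\mathcal T_Kf_1-f_1\|+[\mathcal T_Kf_1-f_1]\lesssim\|f_1\|+\|\partial_jf_1\|.$$
The first bound uses $\sum_{n>K}n^{-2}\le1/K$. For the second, the jump term in (2) produces the uniformly bounded sums $\sum_{n\le K}\sin(2\pi nx_j)/(\pi n)$. The derivative term is absolutely summable in $L^2(dx')$ by Cauchy–Schwarz.

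Also $\sqrt K\|\mathcal K_\ell f_2\|+[\mathcal K_\ell f_2]\lesssim\tau\sqrt K\|f_2\|$. The decomposition
$$\mathcal K_\ell f=\tau(\mathcal S+\mathcal E)f_1+\big(\tau\mathcal S(\mathcal T_Kf_1-f_1)+\mathcal K_\ell f_2\big)$$
now proves (15).

**The boundary flux survives the nonlinearity.** We have
$$w_\ell-\tilde w_\ell=W_\ell(h_{\ell-1}-\tilde h_{\ell-1})+\mathcal K_\ell h_{\ell-1}.$$
By (14), (15) and induction, $w_\ell-\tilde w_\ell$ and $h_\ell-\tilde h_\ell$ are $O(\tau_*)$ in every $Y_j$. The two pointwise networks differ by $O(\tau_*)$ in $C^1$. Hence

$$\|h_\ell-\bar h_\ell\|_{Y_j}+[B_\ell-\bar B_\ell]\lesssim\tau_*.\tag{17}$$

In particular $\|h_\ell\|_{Y_j}\lesssim1$. A second induction, using (13) and (16) in all directions, gives

$$\|w_\ell-\tilde w_\ell\|_{H^1}+\|z\|_{H^1}+\|z^\circ\|_{H^1}\lesssim\tau\sqrt K.\tag{18}$$

By (4),

$$\begin{aligned}\partial_j(z-z^\circ)={}&(B_1-\tilde B_1)W_1\partial_jh_0-\sum_\ell(\partial_j\bar B_\ell)\mathcal K_\ell\bar h_{\ell-1}\\&+\sum_\ell(B_\ell-\bar B_\ell)\partial_j\mathcal K_\ell\bar h_{\ell-1}+\sum_\ell B_\ell\,\partial_j\mathcal K_\ell(h_{\ell-1}-\bar h_{\ell-1}).\end{aligned}$$

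Take $L^1$ norms on the faces $x_j\in\{0,1\}$. The first line is $O(\tau\sqrt K)$ by (13), (18) and the trace theorem. The second is $O(\tau_*\tau K)$ by (13), (17) and Cauchy–Schwarz.

One integration by parts shows that
$$|\Phi_i(f)|\lesssim\|\partial_{\mathbf n}f\|_{L^1(\partial\Omega)}+\|f\|_{H^1}.$$
It follows that $|\Phi(z^\circ)|\lesssim\tau K$ and $|\Phi(z-z^\circ)|\lesssim(\tau_*+K^{-1/2})\tau K$. Choose $\tau_*$ small. By (12), for large $K$,

$$-\Phi(z)\asymp\tau K.\tag{19}$$

**From flux to residual.** For $n\ge1$, put $\rho^{(n)}=\rho\cdot\min\{1,n\operatorname{dist}(x,\partial\Omega)\}$. This function lies in $H_0^1$ and satisfies
$$\|\rho-\rho^{(n)}\|\lesssim n^{-1/2},\qquad\|\nabla\rho^{(n)}\|\lesssim n^{1/2}.$$
Integrating by parts only against $\rho^{(n)}$ gives

$$|\Phi(z)|\lesssim\sum_i\big(n^{-1/2}\|\mathcal L_iz_i\|+n^{1/2}\|z_i\|_{H^1}\big).$$

Take $n=c_2K$ with a small constant $c_2>0$. By (18) and (19), the second term can be absorbed on the left. This leaves

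$$\sum_i\|\mathcal L_iz_i\|^2\gtrsim\tau^2K^3.\tag{20}$$

The residual of $\tilde u$ is bounded, so part (a) follows.

**The optimal rate.** Let $\tau'=0$, so that $\tilde u=\bar u$. Put $D(\tau)=F_K(\tau,0)-F(\theta_0)$. Expanding the quadratic loss and using (19) and (20),
$$D(\tau)\ge-C\tau K+c_3\tau^2K^3\qquad(0\le\tau\le\tau_{\max}).$$
For $\tau\le K^{-3/2}$, Lemma A.1 gives $\|\mathcal K_\ell\|_{H^2\to H^2}\lesssim\tau K^{3/2}$. Lemma A.3 and (12) then give
$$D(\tau)\le-c_1\tau K+C\tau^2K^3.$$
The two bounds show that $-\min D\asymp K^{-1}$. At a minimizer, the lower bound forces $C\tau K\gtrsim K^{-1}$ and $c_3\tau^2K^3\le C\tau K$. Thus $\tau\asymp K^{-2}$. ∎

### A.4 Proof of Theorem 3.6

**Sufficiency.** Suppose $b+c=O(K^{-3/2})$ and fix $T$. By (1) and Lemma A.1, with probability tending to one, $|\vartheta_T|\lesssim1$ and $|R_{\ell,T}|_*\lesssim K^{-1}$ for all $(\sigma,\eta)$. The kernels are then uniformly bounded on $H^2$, and Lemma A.3 bounds the loss.

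**Necessity.** Suppose $cK^{3/2}\to\infty$ along a subsequence. Take
$$\sigma=0,\qquad\tau=\tau_*\min\{c,K^{-1/2}\},\qquad\eta=\tau/c\le\tau_*.$$
Theorem 3.5(a) gives $F(\theta_1)\to\infty$.

Suppose instead that $bK^{3/2}\to\infty$ along a subsequence. Choose $\sigma$ so that $\sigma b=\min\{b,1/\sqrt{\log K}\}$. The function $\vartheta_0\mapsto\|\nabla\bar u_1\|^2$ is analytic, and it is positive at the weights used after (11) with $t\ne0$. So $\bar u_1$ is nonconstant for almost every $\vartheta_0$. Equation (7) and Theorem 3.4(a) give $F(\theta_0)\to\infty$ in probability.

**Freezing.** For fixed $T$, (1) bounds the kernel update in Definition 3.2 by $O(c)=o(1)$.

For a growing horizon $T\ge1$, with probability tending to one,
$$|\vartheta_T|\lesssim T,\qquad|R_{\ell,T}|_\infty\lesssim(T+\sqrt{\log K})K^{-3/2}.$$
If $T=o(K^{3/(2L+4)})$, iterating (5) yields
$$\|u-\bar u\|\lesssim T^{L+1}(T+\sqrt{\log K})K^{-3/2}\to0.\qquad∎$$

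### A.5 Proof of Theorem 3.7

Almost surely, $|G_\ell(k)|\le C_G\langle k\rangle^{\alpha-3/2-\gamma}$ for all $k$, with a finite random constant $C_G$. Use the state $\mathsf x=(\vartheta,r-\sigma G)$ with the supremum norm. By (1), the first $T$ iterates stay in a fixed ball.

On a dyadic block $2^n\le|k|_\infty<2^{n+1}$, the symbol is $O(2^{-n(3/2+\gamma)})$. By Lemma A.1, this block has norm $O(2^{-n\gamma})$ on $H^2$, and so does any part of it. Sum over the blocks. The affine maps from $\mathsf x$ to the kernels are then uniformly bounded on the ball, and they converge at rate $O(K^{-\gamma})$. The same holds for their linear parts.

Let $g_K(\mathsf x)$ be the vector of partial derivatives of the loss, with zeros beyond the cutoff. Lemma A.3 gives, uniformly in $\sigma$,
$$\|g_K(\mathsf x)\|_\infty\lesssim1,\qquad\|g_K(\mathsf x)-g_\infty(\mathsf y)\|_\infty\lesssim\|\mathsf x-\mathsf y\|_\infty+K^{-\gamma}.$$
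In each coordinate, $\hat m_t$ is linear in the gradient history and $\sqrt{\hat v_t}$ is a norm of it. Since $\varepsilon>0$, Adam's update is Lipschitz on bounded histories. Induction on $t\le T$ shows that the iterates, and hence the losses, converge at rate $O(K^{-\gamma})$, uniformly in $(\sigma,\eta)$. The bound on the excess loss follows from uniform convergence.

Finally, take $\sigma=0$. For almost every $\vartheta_0$, (11) shows that each layer has a nonzero spectral gradient coordinate at some fixed mode. The first step gives $\mathcal K_{\ell,1}=\eta\mathcal K_\ell^\circ$, where $\mathcal K_\ell^\circ$ truncates a bounded symbol independent of $K$ and $\eta$.

As in (12), $\Phi(\bar B_\ell\mathcal K_\ell^\circ\bar h_{\ell-1})<0$ for large $K$. So $\|\mathcal K_\ell^\circ\bar h_{\ell-1}\|$ is positive on some sample, and by Parseval it is nondecreasing in $K$. Also $\|h_{\ell-1,1}-\bar h_{\ell-1}\|\lesssim\eta$, by (5) and $|\vartheta_1-\vartheta_0|\lesssim\eta$. Hence, for a constant $c_4>0$,
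$$\eta(c_4-C\eta)\le\|\mathcal K_{\ell,1}h_{\ell-1,1}\|\le C\eta,$$
which proves the last claim. ∎
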